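# A Quadratically Convergent Descent on the Duality Gap for Zero-Sum Games, with an Exactly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative methods for two-player zero-sum games that use, in each iteration, only the rows and columns of the $\rho$-best responses to the current profile. Fasoulakis, Markakis, Roussakis and Santorinaios showed that a descent method of this kind finds a $\delta$-Nash equilibrium in $O(\frac1\rho\log\frac1\delta)$ iterations. We give a method that builds its two linear programs from the same payoff entries, and whose duality gap satisfies
$$V_{t+1}+2\rho\sqrt{V_{t+1}}\le V_t$$
in every game and from every starting profile. It therefore needs only $O(\frac1\rho+\log\log\frac1\delta)$ iterations, with no dependence on the size of the game or on a condition number. When $\rho$ decays as the square root of the gap, the earlier bound $O(1/\sqrt\delta)$ improves to $O(\log\frac1\delta)$. We also prove that the recurrence is exactly optimal. For every $\rho\le 1/2$ and every number of iterations, no algorithm with the same access to the game, even a randomized one, has a smaller worst-case duality gap.

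## 1 Introduction

This paper is about computing Nash equilibria of two-player zero-sum matrix games. One linear program solves such a game, but it involves the whole payoff matrix. First-order methods use only matrix-vector products, but their iteration bounds are polynomial in the inverse accuracy or depend on the conditioning of the game.

Fasoulakis, Markakis, Roussakis and Santorinaios [FMRS25] proposed a method between these extremes. At the current profile it collects the pure strategies that are within $\rho$ of a best response. It solves linear programs on the corresponding rows and columns to get a descent direction for the duality gap, and moves a fraction $\rho/2$ of the way. Their main result is that $O(\frac1\rho\log\frac1\delta)$ iterations yield a $\delta$-Nash equilibrium in any game. It is natural to ask how much progress these rows and columns really allow.

Our starting point is that the selected rows and columns form a cross in the payoff matrix. An entry outside the cross is played only when *both* players choose a strategy that is not a $\rho$-best response. The effect of these entries is therefore a product of two probabilities, while the loss from choosing poor responses is linear in each probability. This makes the entries outside the cross a second-order error, as in Newton's method. To benefit from it, each player's update must use the whole cross. In [FMRS25], one player's update uses only the rows and the other's only the columns.

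### 1.1 Our Contributions

In Section 3 we analyze a method in which each player fills in the entries outside the cross pessimistically, adds her current mixed strategy as an extra action, and plays optimally in the resulting game. There is no step size. Our main result (Theorem 8) is that the duality gap obeys $V_{t+1}+2\rho\sqrt{V_{t+1}}\le V_t$, so that a $\delta$-Nash equilibrium is reached after at most
$$\frac1\rho+\frac12\ln\frac1\rho+\Big\lceil\log_2\log_2\frac1\delta\Big\rceil$$
iterations. The dependence on $\delta$ is exponentially smaller than in [FMRS25], and it is added to $1/\rho$ instead of multiplying it. The table compares the iteration bounds.

| Setting | [FMRS25] | This paper |
|---|---|---|
| Fixed $\rho$ | $O(\frac1\rho\log\frac1\delta)$ | $O(\frac1\rho+\log\log\frac1\delta)$ (Theorem 8) |
| $\rho$ of order $\sqrt{V}$ | $O(1/\sqrt\delta)$ | $O(\log\frac1\delta)$ (Theorem 13) |
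| $\rho$ of order $V$ | – | $O(1/\sqrt\delta)$ (Theorem 13) |
| Fixed $\rho$, first-order warm start | – | $\tilde O(\rho^{-4/7})+\lceil\log_2\log_2\frac1\delta\rceil$ (Theorem 14) |
| Exact equilibrium, $b$-bit payoffs | – | $O(\frac1\rho+\log(nb))$ (Theorem 15) |

Here $n$ is the number of pure strategies, and $\tilde O$ hides logarithms of $n$ and $1/\rho$ only.

In Section 4 we show that the recurrence cannot be improved, not even in its constant. For $\rho\le1/2$ and every $T$, its $T$-th term is the best duality gap that can be guaranteed, over games of all sizes, after $T$ rounds of access to $\rho$-best responses (Theorem 17). We also show that every method that updates the two players separately needs $\Omega(\frac1\rho\log\frac1\delta)$ rounds (Theorem 21). So the bound of [FMRS25] is tight for that class of methods, and a different update is necessary.

Like those of [FMRS25], our bounds count iterations. If the players have $k$ approximate best responses in total, the linear programs of both methods have $O(nk)$ nonzero coefficients, and an interior-point step takes $O(nk^2)$ operations for both. Ours have more constraints, but the additional ones are sparse. Neither paper bounds $k$ in the worst case, and we report no experiments.

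### 1.2 Related Work

The closest work is [FMRS25], from which we take the setting, the objective and the use of $\rho$-best responses. That method adapts the descent phase of approximation algorithms for general bimatrix games [TS08, DFM23]. We are not aware of a later improvement of its bounds. Markakis and Santorinaios [MS26] analyze a related line search on the duality gap toward single best responses, and obtain an instance-dependent sublinear rate.

Replacing unexplored payoffs by upper and lower bounds is an existing idea. Zhang and Sandholm [ZS20] use it to certify equilibria of very large games, including by cross-shaped certificates for normal-form games. In their terminology, our update is a *pessimistic equilibrium* of a pseudogame. They also bound the quality of a certificate by the uncertainty under the optimistic profile [ZS21], and our Lemma 10 is an instance of that argument. What we add is its combination with the slack of the excluded responses, the resulting rate, and the proof that this rate is optimal. Double oracle methods [MGB03, MWL+22] also solve games built from best responses, but double oracle can take exponentially many iterations on succinctly described games [ZS24].

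Among first-order methods, mirror prox reaches gap $\delta$ with $\tilde O(1/\delta)$ matrix-vector products [Nem04]. Karmarkar, O'Carroll and Sidford [KOS26] improved this to $\tilde O(\delta^{-2/3})$, matching the deterministic lower bound of [KS24] up to logarithms. Linear rates are known with constants that depend on the game [GPS12, WLZL21]. Interior-point methods [YGTZ93] and the semismooth Newton method of [YGLK26] converge quadratically, but only in an instance-dependent neighborhood of the solutions. Our inequality gives $V_{t+1}\le V_t^2/(4\rho^2)$ everywhere, including in degenerate games.

The $\rho$-best responses determine the duality gap on an $\ell_1$-ball of radius $\rho$, so acceleration with ball oracles [CJJ+20, CJJS24, CGM24] is also relevant. The bounds there are of order $\rho^{-2/3}$, multiplied by logarithms of $1/\delta$ and, in $\ell_1$ geometry, of $n$. Theorem 14 has a smaller exponent and an additive, doubly logarithmic dependence on $\delta$.

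Finally, our lower bounds follow the classical plan of revealing one piece of a hidden instance per round [NY83]. Lower bounds for games under other oracles appear in [HK16, HSEK23, KS24].

## 2 Preliminaries

A zero-sum game $(R,-R)$ is given by the payoff matrix $R\in[0,1]^{n\times n}$ of the row player. Mixed strategies belong to the simplex $\Delta^{n-1}$, and $e_i$ denotes the $i$-th pure strategy. For a distribution $p$ and a set $S$, let $p(S)=\sum_{i\in S}p_i$, and let $S^c$ be the complement of $S$. Inequalities between vectors or matrices are entrywise. We write $\operatorname{val}(M)=\max_p\min_q p^\top Mq=\min_q\max_p p^\top Mq$ for the value of a matrix $M$.

Put $f(y)=\max_i e_i^\top Ry$ and $g(x)=\min_j x^\top Re_j$. The sets of $\rho$-best responses are
$$BR_r^\rho(y)=\{i: e_i^\top Ry\ge f(y)-\rho\},\qquad BR_c^\rho(x)=\{j: x^\top Re_j\le g(x)+\rho\}.$$

**Definition 1 ($\delta$-Nash equilibrium).** A profile $(x,y)$ is a $\delta$-NE if $f(y)-x^\top Ry\le\delta$ and $x^\top Ry-g(x)\le\delta$.

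**Definition 2 (Duality gap).** The duality gap of $(x,y)$ is $V(x,y)=f(y)-g(x)$.

We have $0\le g(x)\le\operatorname{val}(R)\le f(y)\le1$, and hence $V\in[0,1]$. A profile with $V\le\delta$ is a $\delta$-NE, and every $\delta$-NE has $V\le2\delta$.

### 2.1 Warmup: A Scalar Recurrence

For $\rho>0$ and $v\ge0$, the unique $w\ge0$ with $w+2\rho\sqrt w=v$ is
$$\phi_\rho(v)=\big(\sqrt{v+\rho^2}-\rho\big)^2 .$$
This function is increasing and 1-Lipschitz in $v$, and continuous in $\rho$. Both our upper and our lower bound are expressed through the positive sequence
$$\gamma_0=1,\qquad\gamma_{t+1}=\phi_\rho(\gamma_t).$$

**Lemma 3.** *Let $\rho\in(0,1]$ and $\delta\in(0,1/4]$. Suppose that $0\le v_{t+1}\le\phi_\rho(v_t)$ for all $t$, and let $\tau=\max\{1,\sqrt{v_0}/\rho\}$. Then $v_t\le\delta$ for some $t\le\tau+\frac12\ln\tau+\lceil\log_2\log_2\frac1\delta\rceil$.*

*Proof.* Since $\phi_\rho$ is increasing, we may assume that $v_0=\rho^2\tau^2$ and $v_{t+1}=\phi_\rho(v_t)$. Put $a_t=\sqrt{v_t}/(2\rho)$. Then $a_0=\tau/2$ and $a_t^2=a_{t+1}^2+a_{t+1}$. Consecutive terms $a>a'$ satisfy
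$$2(a-a')=\frac{2a'}{a+a'},\qquad\frac12\ln\frac a{a'}=\operatorname{artanh}\frac{a-a'}{a+a'}\ge\frac{a-a'}{a+a'}.$$
Adding these shows that the increasing function $\Phi(a)=2a+\frac12\ln a$ drops by at least 1 in each step. Since $\Phi(a_0)-\Phi(1/2)=\tau-1+\frac12\ln\tau$, we have $a_{t_1}\le1/2$ for some $t_1\le\tau+\frac12\ln\tau$.

Now $a_{t+1}\le a_t^2$ gives $a_{t_1+j}\le2^{-2^j}$. For $j\ge1$ it follows that $v_{t_1+j}\le4\cdot4^{-2^j}\le2^{-2^j}$. Take $j=\lceil\log_2\log_2\frac1\delta\rceil$. ∎

**Lemma 4.** *If $\rho\le1/2$, then $\sqrt{\gamma_t}\ge1-\rho t$ and $\gamma_t\ge4\cdot4^{-2^t}$ for all $t$.*

*Proof.* The first bound follows from $\sqrt{\phi_\rho(v)}\ge\sqrt v-\rho$. For the second, $\gamma_t=\sqrt{\gamma_{t+1}}(\sqrt{\gamma_{t+1}}+2\rho)\le2\sqrt{\gamma_{t+1}}$, so $\gamma_{t+1}/4\ge(\gamma_t/4)^2$. ∎

## 3 Descent through Upper and Lower Games: Theoretical Analysis

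At each profile we build two auxiliary games that bound the true payoffs from above and from below. Solving them minimizes an upper bound on the duality gap.

**Definition 5 (Upper and lower games).** Fix a profile $(x,y)$, and let $I=BR_r^\rho(y)$ and $J=BR_c^\rho(x)$. Let $\overline R$ and $\underline R$ be obtained from $R$ by setting all entries in $I^c\times J^c$ to 1 and to 0, respectively. Define $u,\ell\in\mathbb R^n$ by
$$u_i=\begin{cases}e_i^\top Ry&i\in I,\\ f(y)-\rho&i\notin I,\end{cases}\qquad\qquad \ell_j=\begin{cases}x^\top Re_j&j\in J,\\ g(x)+\rho&j\notin J.\end{cases}$$
The *upper game* and the *lower game* at $(x,y)$ are
$$U=\begin{pmatrix}\overline R&u\end{pmatrix}\in\mathbb R^{n\times(n+1)},\qquad L=\begin{pmatrix}\underline R\\ \ell^\top\end{pmatrix}\in\mathbb R^{(n+1)\times n}.$$

The extra column of $U$ stands for playing $y$ again, and the extra row of $L$ for playing $x$ again. By construction,
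$$\underline R\le R\le\overline R,\qquad Ry\le u,\qquad R^\top x\ge\ell.\tag{1}$$

### 3.1 The Main Algorithm

The algorithm has two parameters, the accuracy $\delta$ and the threshold $\rho$.

> **Algorithm 1: Descent through upper and lower games.**
>
> INPUT: A game $(R,-R)$, an accuracy $\delta\ge0$ and a threshold $\rho\in(0,1]$.
> OUTPUT: A profile with duality gap at most $\delta$.
>
> 1. Start from any profile $(x,y)$.
> 2. While $V(x,y)>\delta$, replace $(x,y)$ by NextProfile$(x,y,\rho)$.
> 3. Return $(x,y)$.

> **Algorithm 2: NextProfile$(x,y,\rho)$.**
>
> 1. Form the games $U$ and $L$ at $(x,y)$.
> 2. Find an optimal strategy $(y',\theta)$ of the column player in $U$, where $\theta$ is the weight of the extra column.
> 3. Find an optimal strategy $(x',\theta')$ of the row player in $L$, where $\theta'$ is the weight of the extra row.
> 4. Return $(x^+,y^+)=(x'+\theta'x,\ y'+\theta y)$.

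**Observation 6.** *Let $k=|I|+|J|$. Given $I$ and $J$, Algorithm 2 reads only the rows in $I$ and the columns in $J$. It solves two linear programs with $O(nk)$ nonzero coefficients. A Newton step for the logarithmic barrier of either program takes $O(nk^2)$ arithmetic operations.*

Appendix B writes out the programs and proves the observation.

**Remark 7.** The analysis uses only that rows outside $I$ earn at most $f(y)-\rho$, and that columns outside $J$ concede at least $g(x)+\rho$. One may therefore enlarge $I$ and $J$ freely, for instance by keeping responses from earlier iterations.

### 3.2 Proof of Correctness and Rate of Convergence

Let $V_t$ denote the duality gap after $t$ iterations.

**Theorem 8.** *For every game, every starting profile and every $\rho\in(0,1]$, the iterates of Algorithm 1 satisfy*
$$V_{t+1}+2\rho\sqrt{V_{t+1}}\le V_t.\tag{2}$$
*In particular, $V_t\le\gamma_t$ and $V_{t+1}\le V_t^2/(4\rho^2)$. For $\delta\in(0,1/4]$, the algorithm returns a $\delta$-NE after at most*
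$$\frac1\rho+\frac12\ln\frac1\rho+\Big\lceil\log_2\log_2\frac1\delta\Big\rceil$$
*iterations.*

We prove the theorem through three lemmas about one call of Algorithm 2. All three concern the quantity
$$W=\operatorname{val}(U)-\operatorname{val}(L).$$
The first says that $W$ bounds the new gap.

**Lemma 9.** *The pair $(x^+,y^+)$ is a strategy profile, and $V(x^+,y^+)\le W$.*

*Proof.* The vector $y^+$ is nonnegative, and its entries sum to $\sum_jy'_j+\theta=1$. By (1),
$$Ry^+=Ry'+\theta Ry\le\overline Ry'+\theta u.$$
Each entry on the right is at most $\operatorname{val}(U)$, because $(y',\theta)$ is optimal in $U$. Thus $f(y^+)\le\operatorname{val}(U)$. In the same way, $x^+$ is a mixed strategy and $R^\top x^+\ge\underline R^\top x'+\theta'\ell$, so $g(x^+)\ge\operatorname{val}(L)$. ∎

To bound $W$ we use the two optimal strategies that the algorithm does not play. Let $p\in\Delta^{n-1}$ be optimal for the *row* player in $U$, and let $q\in\Delta^{n-1}$ be optimal for the *column* player in $L$.

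**Lemma 10.** $W\le p(I^c)\,q(J^c)$.

*Proof.* The strategy $p$ earns at least $\operatorname{val}(U)$ against every column of $U$, so $p^\top\overline Rq\ge\operatorname{val}(U)$. The strategy $q$ concedes at most $\operatorname{val}(L)$ to every row of $L$, so $p^\top\underline Rq\le\operatorname{val}(L)$. Hence $W\le p^\top(\overline R-\underline R)q$. The matrix $\overline R-\underline R$ equals 1 on $I^c\times J^c$ and 0 elsewhere. ∎

So $W$ can be large only if $p$ and $q$ put substantial mass on poor responses. The next lemma shows that such mass forces progress.

**Lemma 11.** $W\le V(x,y)-\rho\,\big(p(I^c)+q(J^c)\big)$.

*Proof.* Playing $p$ against the extra column of $U$, and $q$ against the extra row of $L$, gives
$$\operatorname{val}(U)\le p^\top u\le f(y)-\rho\,p(I^c),\qquad\operatorname{val}(L)\ge\ell^\top q\ge g(x)+\rho\,q(J^c).$$
Subtract the second inequality from the first. ∎

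**Proof of Theorem 8.** Apply the lemmas at the $t$-th profile. Lemma 9 gives $W\ge V_{t+1}\ge0$. By Lemma 11, the AM–GM inequality and Lemma 10,
$$V_t-W\ \ge\ \rho\big(p(I^c)+q(J^c)\big)\ \ge\ 2\rho\sqrt{p(I^c)\,q(J^c)}\ \ge\ 2\rho\sqrt W.$$
Since $w\mapsto w+2\rho\sqrt w$ is increasing, (2) follows. Dropping the first term of (2) gives the quadratic bound.

Inequality (2) is equivalent to $V_{t+1}\le\phi_\rho(V_t)$. As $V_0\le1$, induction gives $V_t\le\gamma_t$. The iteration bound is Lemma 3 with $\tau\le1/\rho$. ∎

**Remark 12.** The linear programs need not be solved exactly. If Steps 2 and 3 return strategies that are optimal up to an additive $\varepsilon$, the proof of Lemma 9 gives $V(x^+,y^+)\le W+2\varepsilon$. Hence $V_{t+1}\le\phi_\rho(V_t)+2\varepsilon$. Since $\phi_\rho$ is increasing and 1-Lipschitz, $V_t\le\gamma_t+2\varepsilon t$.

### 3.3 Decaying Schedule Speedups

Inequality (2) concerns a single iteration, so the threshold may change over time. A smaller threshold gives smaller sets $I$ and $J$.

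**Theorem 13.** *Let $c\in(0,1]$ and $\delta\in(0,1)$, and run Algorithm 1 with threshold $\rho_t$ at the $t$-th profile.*

1. *If $\rho_t=c\sqrt{V_t}$, it stops after at most $\lceil\frac1c\ln\frac1\delta\rceil$ iterations.*
2. *If $\rho_t=cV_t$, it stops after at most $\lceil\frac1{c\sqrt\delta}\rceil$ iterations.*

*Proof.* By (2),
$$\sqrt{V_{t+1}}\le\sqrt{V_t+\rho_t^2}-\rho_t=\frac{V_t}{\sqrt{V_t+\rho_t^2}+\rho_t}\le\frac{V_t}{\sqrt{V_t}+\rho_t}.$$
In the first case this gives $V_{t+1}\le V_t/(1+c)^2\le e^{-c}V_t$. In the second case, either $V_{t+1}=0$ or $1/\sqrt{V_{t+1}}\ge1/\sqrt{V_t}+c$. Both claims follow, using $V_0\le1$. ∎

For comparison, Algorithm 4 of [FMRS25] uses a threshold between $\sqrt{V/2}$ and $\sqrt V$ when the gap is $V$, and its bound is $O(1/\sqrt\delta)$. With $c=1/\sqrt2$, our first schedule uses no larger a threshold and needs $O(\log\frac1\delta)$ iterations. Our second schedule matches the bound $O(1/\sqrt\delta)$ with a quadratically smaller threshold.

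### 3.4 Warm Starts and Exact Equilibria

By Lemma 3, the leading term of our bound is $\sqrt{V_0}/\rho$, so a good starting profile helps. We use Theorem 1.1 of [KOS26]. It states that, for a game with entries in $[-1,1]$, a deterministic algorithm finds a profile with gap at most $\varepsilon$ using $\varepsilon^{-2/3}\operatorname{polylog}(n,1/\varepsilon)$ evaluations of a pair $(Ry,R^\top x)$. Computing such a pair is how a descent iteration finds its best responses, so we count each evaluation as one iteration.

**Theorem 14.** *For $\rho\in(0,1]$ and $\delta\in(0,1/4]$, the algorithm of [KOS26] followed by Algorithm 1 finds a $\delta$-NE in $\rho^{-4/7}\operatorname{polylog}(n,1/\rho)+\lceil\log_2\log_2\frac1\delta\rceil$ iterations.*

*Proof.* Take $\varepsilon=\rho^{6/7}$ in the first stage, so that $\varepsilon^{-2/3}=\rho^{-4/7}$. In the second stage, Lemma 3 applies with $\tau\le\sqrt\varepsilon/\rho=\rho^{-4/7}$. ∎

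On rational games, Algorithm 1 reaches an exact equilibrium without any rounding step.

**Theorem 15.** *Suppose that all payoffs are integer multiples of $1/M$, where $M\le2^b$ is a positive integer and $b\ge1$. With $\delta=0$, Algorithm 1 returns an exact Nash equilibrium after $O(\frac1\rho+\log(nb))$ iterations.*

*Proof.* By the Shapley–Snow theorem [SS50], a nonzero value of a matrix game equals $\det B/(\mathbf 1^\top\operatorname{adj}(B)\mathbf 1)$ for some nonsingular square submatrix $B$. For a submatrix $B$ of the integer matrix $MR$, this denominator has absolute value at most $n\cdot n!\,M^{n-1}\le n^nM^{n-1}$. So the value of every submatrix of $R$ is a fraction with denominator at most $(nM)^n$. Two distinct such values differ by at least $\mu=(nM)^{-2n}$.

By Theorem 8 with accuracy $\rho\mu/4$, we reach a profile with $V(x,y)<\rho\mu$ within $O(\frac1\rho+\log(nb))$ iterations. We show that the next profile has gap 0.

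Let $v=\operatorname{val}(R)$, and let $x^*$ be optimal for the row player. Then
$$v\le x^{*\top}Ry\le f(y)-\rho\,x^*(I^c),$$
so $x^*(I^c)\le V(x,y)/\rho<\mu$. Moving this mass to a row of $I$ loses less than $\mu$ against each column. Hence the game restricted to the rows in $I$ has value in $(v-\mu,v]$, and this value must be $v$. These rows appear unchanged in $L$, so $\operatorname{val}(L)\ge v$. Symmetrically, $\operatorname{val}(U)\le v$. Lemma 9 now gives $V(x^+,y^+)=0$. ∎

## 4 Optimality of the Rate

### 4.1 From the Algorithm to a Query Model

We compare Algorithm 1 with all methods that learn the game through its $\rho$-best responses.

**Definition 16 ($\rho$-local algorithm).** A $\rho$-local algorithm knows $n$ and $\rho$ and works in rounds. In each round it submits at most $Q$ profiles, where $Q$ does not depend on $n$. For every $(x,y)$ in their convex hull, it is told the sets $BR_r^\rho(y)$ and $BR_c^\rho(x)$, together with the corresponding full rows and columns of $R$. After the last round it outputs a profile. It may use randomness, and its memory and computation are unlimited.

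Algorithm 1 is $\rho$-local with $Q=1$ and produces its $T$-th iterate after $T$ rounds. The same holds for the fixed-$\rho$ method of [FMRS25]. Allowing convex hulls means that an exact line search also takes only one round.

**Theorem 17.** *Let $\rho\in(0,1/2]$, $T\ge0$, $Q\ge1$ and $\eta\in(0,1)$. There are an integer $n$ and a distribution over $n\times n$ games on which every $T$-round $\rho$-local algorithm outputs, with probability at least $1-\eta$, a profile with $V\ge\gamma_T-\eta$.*

Together with Theorem 8, this says that the best worst-case gap after $T$ rounds is exactly $\gamma_T$. Algorithm 1 attains it for all $T$ simultaneously.

**Corollary 18.** *For $\rho\le1/2$ and $\delta\le1/8$, the number of rounds that a $\rho$-local algorithm needs to find a $\delta$-NE in every game, with probability at least $2/3$, is $\Theta(\frac1\rho+\log\log\frac1\delta)$.*

*Proof.* The upper bound is Theorem 8. If $T$ rounds suffice, letting $\eta\to0$ in Theorem 17 gives $\gamma_T\le2\delta$. Lemma 4 then yields $T\ge1/(2\rho)$ and $T\ge\log_2\log_2\frac1\delta-1$. ∎

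### 4.2 The Hard Games

The games hide a string of length $N$, of which one symbol will be revealed per round. Given $N\geq1$ and $r>2\rho$, define $1=\beta_1>\beta_2>\dots>\beta_N>0$ by
$$\beta_k^2+r\beta_k=\beta_{k-1}^2.\tag{3}$$
As $r$ decreases to $2\rho\le1$, the number $\beta_N^2$ tends to $\gamma_{N-1}>0$. We can therefore fix $r>2\rho$, and then $\xi>0$, such that
$$\beta_N^2\ge\gamma_{N-1}-\eta/2,\qquad r\le1+\beta_N^2,\qquad6\xi<\min\{r-2\rho,\ \eta\}.\tag{4}$$

Let $\Sigma=[K_1]\times\dots\times[K_N]$, with alphabet sizes to be chosen later, and let $\sigma\in\Sigma$ be the hidden string. We write $\pi_{\le k}$ for the first $k$ symbols of a string $\pi$. Both players have the strategy set $S=[N]\times\Sigma$.

Consider $s=(i,\pi)$ and $s'=(j,\pi')$ with $\pi\ne\pi'$, and let $d$ be the first position where $\pi$ and $\pi'$ differ. We say that $s$ *leads* $s'$ if
$$i\ge d\quad\text{and}\quad\big(\,j<d\ \text{ or }\ \pi_{\le d}=\sigma_{\le d}\,\big).$$
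Two strategies cannot lead each other, since this would force $\pi_{\le d}=\sigma_{\le d}=\pi'_{\le d}$. Whenever $s$ leads $s'$, set
$$A_{ss'}=-A_{s's}=\begin{cases}\beta_d&\text{if }i=d>j,\\ 1&\text{if }i=d\le j,\\ \beta_{i-1}^2-r&\text{if }i>d.\end{cases}$$
All other entries of $A$ are 0. The matrix $A$ is skew-symmetric, and by (4) its entries lie in $[-1,1]$. For $0\le k\le N$, let
$$C_k=\{(i,\pi):\pi_{\le k}=\sigma_{\le k}\},\qquad B_k=\{(i,\pi)\in C_k:i>k\}.$$
Both families shrink as $k$ grows, and $B_0=C_0=S$. The strategies in $B_k$ will remain hidden in round $k$.

**Lemma 19.** *For every $k\in[N]$:*

*(a) If $s\notin B_k$, then row $s$ and column $s$ of $A$ are determined by $\sigma_{\le k}$.*

*(b) If $s\in B_k$ and $s'\notin C_k$, then $A_{ss'}\le\beta_k^2-r$.*

*(c) There is a distribution $w_k$ on $S$ such that $w_k^\top Ae_{s'}\ge\beta_k^2$ for all $s'\notin C_k$.*

*Proof.* Write $s=(i,\pi)$ and $s'=(j,\pi')$.

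(a) The hidden string affects $A_{ss'}$ only through which strategy leads, so assume $\pi\ne\pi'$. If $d\le k$, the definition involves only $\sigma_{\le k}$. If $d>k$ and $i\le k$, then $s$ does not lead $s'$, and $s'$ leads $s$ exactly when $j\ge d$. In the remaining case, $d>k$ and $\pi'_{\le k}=\pi_{\le k}\ne\sigma_{\le k}$. Then neither $\pi_{\le d}$ nor $\pi'_{\le d}$ equals $\sigma_{\le d}$, whatever the later symbols of $\sigma$ are.

(b) Here $d\le k<i$ and $\pi_{\le d}=\sigma_{\le d}$. So $s$ leads $s'$, and $A_{ss'}=\beta_{i-1}^2-r\le\beta_k^2-r$.

(c) Let $w_0=0$ and $w_k=(1-\beta_k)w_{k-1}+\beta_ke_{(k,\sigma)}$. Since $\beta_1=1$, each $w_k$ with $k\ge1$ is a distribution on $\{(1,\sigma),\dots,(k,\sigma)\}$. We use induction on $k$. Let $d\le k$ be the first position where $\pi'$ differs from $\sigma$.

- Suppose $d<k$. Against $s'$, the strategy $(k,\sigma)$ earns $\beta_{k-1}^2-r$, and $w_{k-1}$ earns at least $\beta_{k-1}^2$ by induction. So $w_k$ earns at least $\beta_{k-1}^2-r\beta_k$, which is $\beta_k^2$ by (3).
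- Suppose $d=k$ and $j<k$. Then $(k,\sigma)$ earns $\beta_k$, and each $(i,\sigma)$ with $i<k$ earns 0. So $w_k$ earns $\beta_k^2$.
- Suppose $d=k$ and $j\ge k$. Then $(k,\sigma)$ earns 1. Each $(i,\sigma)$ with $i<k$ is led by $s'$ and earns either $-\beta_k$ or, if $j>k$, the amount $r-\beta_{j-1}^2\ge-\beta_k$. So $w_k$ earns at least $\beta_k-(1-\beta_k)\beta_k=\beta_k^2$. ∎

Call a profile $(x,y)$ *$k$-uninformed* if $x(C_k)\le\xi$ and $y(C_k)\le\xi$. The next lemma allows a small perturbation of $A$, which we need in Appendix A.2.

**Lemma 20.** *Let $A'$ be skew-symmetric, with entries in $[-1,1]$ and within $\xi$ of those of $A$. Let $R=\frac12(\mathbf 1\mathbf 1^\top+A')$. If $(x,y)$ is $k$-uninformed, then $V(x,y)\ge\beta_k^2-3\xi$, and $B_k$ is disjoint from both $BR_r^\rho(y)$ and $BR_c^\rho(x)$.*

*Proof.* Let $z\in\{x,y\}$. Since $z(C_k)\le\xi$ and $|A_{ss'}|\le1$, parts (c) and (b) of Lemma 19 give
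$$\max_{s\in S}(A'z)_s\ge w_k^\top A'z\ge\beta_k^2-3\xi,\qquad\max_{s\in B_k}(A'z)_s\le\beta_k^2-r+3\xi.$$
These two bounds differ by $r-6\xi>2\rho$. By skew-symmetry,
$$e_s^\top Ry=\tfrac12\big(1+(A'y)_s\big),\qquad x^\top Re_s=\tfrac12\big(1-(A'x)_s\big).$$
So for either player, each $s\in B_k$ is worse than a best response by more than $\rho$. Moreover, $V(x,y)=\frac12\big(\max_s(A'y)_s+\max_s(A'x)_s\big)\ge\beta_k^2-3\xi$. ∎

**Proof of Theorem 17.** Take $N=T+1$ and $K_1=\dots=K_N=K\ge2NQ/(\xi\eta)$. Draw $\sigma$ uniformly, and let $R=\frac12(\mathbf 1\mathbf 1^\top+A)$. Fix the random choices of the algorithm, and regard its output as a profile submitted in round $N$.

Consider a simulated run in which the $\rho$-best responses of round $k$ are computed as if the responding player could not use $B_k$. (If the answers are inconsistent with every game, let the algorithm continue by some fixed rule.) By Lemma 19(a), the answers of round $k$ depend only on the submitted profiles and on $\sigma_{\le k}$. Hence the profiles submitted in round $k$ depend only on $\sigma_{\le k-1}$.

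Given $\sigma_{\le k-1}$, the set $C_k$ is uniform among $K$ disjoint sets. Each strategy submitted in round $k$ therefore has expected mass at most $1/K$ on $C_k$. By Markov's inequality and a union bound, with probability at least $1-2NQ/(K\xi)\ge1-\eta$, every profile of every round $k$ is $k$-uninformed. The same then holds for the convex combinations of the profiles of that round.

On this event, Lemma 20 shows that all simulated answers are the true answers, so the simulated run is the true run. Its output is $N$-uninformed. By Lemma 20 and (4), its gap is at least $\beta_N^2-3\xi\ge\gamma_T-\eta$. ∎

### 4.3 Comparisons with Weaker and Stronger Access

Call a $\rho$-local algorithm *decoupled* if the strategies $y$ that it submits and outputs depend only on its random choices and the answers about rows, and likewise for $x$ and columns. The fixed-step iteration of [FMRS25] is decoupled when its direction program is split in two, as in their Appendix B.

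**Theorem 21.** *Let $\rho,\eta\in(0,1)$, $T\ge0$ and $Q\ge1$. There is a distribution over games on which every decoupled $T$-round $\rho$-local algorithm outputs, with probability at least $1-\eta$, a profile with $V\ge(1-\rho)^{T+1}-\eta$.*

For $\rho\le1/2$ and $\delta\le1/8$, decoupled algorithms thus need $\Omega(\frac1\rho\log\frac1\delta)$ rounds to find a $\delta$-NE.

In the other direction, an implementation usually knows the whole vectors $Ry$ and $R^\top x$, including the payoffs of poor responses. For deterministic algorithms, this saves at most a factor of two in the number of rounds.

**Theorem 22.** *Let $\rho\in(0,1/2]$, $T,Q\ge1$ and $\eta\in(0,1)$. Consider a deterministic $T$-round $\rho$-local algorithm that is also told $Ry$ and $R^\top x$ for each submitted profile. There is a game on which its output has $V\ge\gamma_{2T}-\eta$.*

Both proofs are in Appendix A. The hard games have size at least exponential in $T$, so there is no conflict with Theorem 14, whose bound depends on $\log n$.

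## 5 Conclusions

The rows and columns of the $\rho$-best responses are enough for global quadratic convergence of the duality gap, provided that each player's update uses both. Among guarantees independent of the size of the game, the recurrence $V_{t+1}+2\rho\sqrt{V_{t+1}}=V_t$ is exactly the best possible for $\rho\le1/2$.

We leave open the best exponent of $1/\rho$ when logarithmic factors in $n$ are allowed; we do not know whether $4/7$ is optimal. It also remains to measure how the smaller number of iterations trades off, in running time, against the additional sparse constraints.

## A Missing Proofs from Section 4

### A.1 Proof of Theorem 21

Let $N=T+1$. Choose $r\in(\rho,1)$ so that $h_k=(1-r)^k$ satisfies $h_N\ge(1-\rho)^N-\eta/2$. Choose $\xi>0$ with $2\xi<\min\{r-\rho,\eta\}$, and an integer $K\ge NQ/(\xi\eta)$.

The columns are the strings $\pi\in[K]^N$, and $\sigma$ is a uniformly random string. Let $d(\pi)$ be the first position where $\pi$ differs from $\sigma$, with $d(\sigma)=N+1$. For $k\in[N]$, define row $k$ by
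$$R_{k\pi}=\begin{cases}r&d(\pi)>k,\\ 1&d(\pi)=k,\\ h_{k-1}&d(\pi)<k.\end{cases}$$
Add copies of row 1 to make the matrix square. Row $k$ depends only on $\sigma_{\le k}$. All entries of column $\sigma$ equal $r$, so $g(x)\le r$ for every $x$.

Let $w_0=0$ and $w_k=(1-h_{k-1})w_{k-1}+h_{k-1}e_k$. For $k\ge1$ this is a distribution, since $h_0=1$. We claim that $w_k$ earns $r+h_k$ against every $\pi$ with $d(\pi)\le k$. If $d(\pi)=k$, it earns $(1-h_{k-1})r+h_{k-1}=r+h_k$. If $d(\pi)<k$, then by induction it earns $(1-h_{k-1})(r+h_{k-1})+h_{k-1}^2=r+h_k$. Against the same columns, each of the rows $k+1,\dots,N$ earns at most $h_k$.

Suppose that $y$ has mass at most $\xi$ on $\{\pi:\pi_{\le k}=\sigma_{\le k}\}$. Then $f(y)\ge r+h_k-\xi$, while rows $k+1,\dots,N$ earn at most $h_k+\xi$. As $r-2\xi>\rho$, none of these rows is a $\rho$-best response.

Fix the random choices of the algorithm. Simulate the part that chooses $y$, answering round $k$ as if rows $k+1,\dots,N$ were absent, and treat the output as round $N$. The strategies of round $k$ then depend only on $\sigma_{\le k-1}$. As in the proof of Theorem 17, all of them satisfy the mass condition with probability at least $1-NQ/(K\xi)\ge1-\eta$. On this event the simulation is the true run, and the output satisfies
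$$V\ge f(y)-r\ge h_N-\xi\ge(1-\rho)^{T+1}-\eta.\qquad∎$$

### A.2 Proof of Theorem 22

We use the construction of Section 4.2 with $N=2T+1$. An adversary fixes two symbols of $\sigma$ per round, and perturbs $A$ so that the payoff vectors do not depend on later symbols.

*Alphabets.* Put $m_l=N\prod_{l'>l}K_{l'}$, so that $|B_l|\le m_l$. Choose $K_N,K_{N-1},\dots,K_1$ in this order, large enough that
$$K_l\ge2Q/\xi\qquad\text{and}\qquad2m_l\sqrt{2QT/K_l}\le\xi/(2T).$$

*Decomposition.* Set $B_{2T+2}=\emptyset$. For $0\le t\le T$, let $G_t$ agree with $A$ on $(B_{2t}\times B_{2t})\setminus(B_{2t+2}\times B_{2t+2})$ and vanish elsewhere. Then $A=\sum_tG_t$. Each $G_t$ is skew-symmetric and has spectral norm $\|G_t\|\le m_{2t}$. For $t<T$, Lemma 19(a) shows that $G_t$ is determined by $\sigma_{\le2t+2}$.

*Choices in round $t$.* The prefix $\sigma_{\le2t-2}$ is already fixed, and the algorithm submits at most $2Q$ mixed strategies. The candidates for $C_{2t-1}$ are disjoint. So the adversary can choose $\sigma_{2t-1}$ such that these strategies have total mass at most $2Q/K_{2t-1}\le\xi$ on $C_{2t-1}$. All profiles of the round are then $(2t-1)$-uninformed.

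Take all strategies submitted so far, set their coordinates outside $B_{2t-1}$ to zero, and let $Z_t$ be the span of the resulting vectors. Let $E_t$ be the orthogonal projection of $\mathbb R^S$ onto $Z_t$. Let $P_t$ be the orthogonal projection onto the vectors that are supported on $B_{2t-1}$ and orthogonal to $Z_t$.

We have $\|E_t\|_F^2=\dim Z_t\le2QT$, and the candidates for $B_{2t}$ are disjoint. So the adversary can choose $\sigma_{2t}$ such that the coordinate projection $\Pi_t$ onto $B_{2t}$ satisfies
$$\|E_t\Pi_t\|_F^2\le2QT/K_{2t}.$$
After the last round, it chooses $\sigma_N$ so that the output is $N$-uninformed.

*The game.* Define
$$\tilde A=G_0+\sum_{t=1}^TP_tG_tP_t,\qquad A'=\frac{\tilde A}{1+\xi/2},\qquad R=\tfrac12(\mathbf 1\mathbf 1^\top+A').$$
Since $B_{2t}\subseteq B_{2t-1}$, we have $(\mathrm{Id}-P_t)\Pi_t=E_t\Pi_t$. Using $G_t=\Pi_tG_t\Pi_t$, we get
$$\|P_tG_tP_t-G_t\|\le\|(P_t-\mathrm{Id})G_tP_t\|+\|G_t(P_t-\mathrm{Id})\|\le2\|G_t\|\,\|E_t\Pi_t\|\le\frac{\xi}{2T}.$$
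Thus $\tilde A$ is entrywise within $\xi/2$ of $A$. It follows that $A'$ is skew-symmetric, has entries in $[-1,1]$, and is entrywise within $\xi$ of $A$. So Lemma 20 applies to $R$.

*Answers in round $t$.* Let $z$ be a strategy submitted in round $t$, or a vector $e_s$ with $s\notin B_{2t-1}$. Whatever happens later, $P_{t'}z=0$ for all $t'\ge t$. Therefore
$$\tilde Az=G_0z+\sum_{1\le t'<t}P_{t'}G_{t'}P_{t'}z,$$
which is known once $\sigma_{\le2t}$ is fixed. By skew-symmetry, the adversary thus knows in round $t$ the payoff vectors of the submitted profiles in the final game, and all its rows and columns outside $B_{2t-1}$. It reports the payoff vectors, and the $\rho$-best responses among the strategies outside $B_{2t-1}$ with their rows and columns.

By Lemma 20 these are the true answers for $R$. By the same lemma and (4), the output has gap at least $\beta_N^2-3\xi\ge\gamma_{2T}-\eta$. ∎

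## B Equivalent Formulation of Algorithm 2

Substituting $\sum_{j\notin J}y'_j=1-\theta-\sum_{j\in J}y'_j$, Step 2 of Algorithm 2 becomes
$$\begin{aligned}\min\ \ &\lambda\\ \text{s.t.}\ \ &e_i^\top Ry'+\theta\,e_i^\top Ry\le\lambda&&(i\in I),\\ &1-\sum_{j\in J}(1-R_{ij})\,y'_j-\theta\,\big(1-f(y)+\rho\big)\le\lambda&&(i\notin I),\\ &(y',\theta)\in\Delta^n.\end{aligned}$$
Step 3 is
$$\begin{aligned}\max\ \ &\lambda\\ \text{s.t.}\ \ &x'^\top Re_j+\theta'\,x^\top Re_j\ge\lambda&&(j\in J),\\ &\sum_{i\in I}R_{ij}\,x'_i+\theta'\,\big(g(x)+\rho\big)\ge\lambda&&(j\notin J),\\ &(x',\theta')\in\Delta^n.\end{aligned}$$
Setting $\theta=\theta'=0$ and deleting the second family of constraints from each program gives the two direction programs of [FMRS25].

**Proof of Observation 6.** The sets $I$ and $J$ contain the exact best responses. So $f(y)$, $g(x)$ and all coefficients above are determined by the rows in $I$ and the columns in $J$.

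We treat the first program, as the second is symmetric. It has $|I|$ inequalities with $O(n)$ coefficients each, and $n-|I|$ inequalities with at most $|J|+2$ coefficients each. With the simplex constraints, this is $O(nk)$ in total.

The matrix $U$ is a sum of $k+2$ matrices of rank at most one: the rows in $I$, the remaining parts of the columns in $J$, the all-ones block, and the remaining part of the last column. This gives an explicit factorization $U=FG$ with inner dimension $k+2$.

Put $w=(y',\theta)$. The Hessian with respect to $w$ of the barrier $-\sum_j\ln w_j-\sum_i\ln\big(\lambda-(Uw)_i\big)$ has the form
$$D+G^\top(F^\top D'F)\,G,$$
where $D$ and $D'$ are positive diagonal matrices. Forming $F^\top D'F$ and solving a system with this Hessian by the Woodbury identity takes $O(nk^2+k^3)=O(nk^2)$ operations. The variable $\lambda$ and the equation $\sum_jw_j=1$ add two rows and columns to the Newton system, which block elimination handles with a constant number of further solves. ∎
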